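# A Short Proof of the Uniform Convergence Bound for the Area Under the ROC Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agarwal, Graepel, Herbrich, Har-Peled and Roth (2005) proved that the empirical area under the ROC curve (AUC) converges to its expectation uniformly over a class of ranking functions, at a rate governed by the bipartite rank-shatter coefficients of the class. We give a short, self-contained proof of their theorem, with better constants. The proof works with a product of linear factors in place of a tail probability or an exponential moment. For such a product, introducing a ghost sample and symmetrizing are both exact identities. The remaining tools are the arithmetic-geometric mean inequality, the estimate $1+x\ge e^{x-x^2}$ for $|x|\le 1/2$, and Markov's inequality. With a finer one-variable estimate, the same proof gives the optimal leading constant in the exponent.

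**Keywords:** Area Under the ROC Curve, Bipartite Ranking, Uniform Convergence, Symmetrization.

## 1. Introduction

A learner in the bipartite ranking problem sees positive and negative examples, and must produce a real-valued function that tends to score the positives above the negatives. The usual measure of success on a sample is the AUC, the proportion of positive-negative pairs that the function puts in the right order. To trust the training AUC of a learned function, one needs to know that it is close to its expectation for all the candidate functions at once.

Two things make this difficult. The class of candidates may be infinite, and the pairs are dependent, since each example takes part in many of them. Agarwal et al. (2005) overcame both difficulties by adapting the argument of Vapnik and Chervonenkis (1971). Their proof uses the variance bound of Devroye (1991) and the concentration inequality of McDiarmid (1989).

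Later work handles the dependence by splitting the pairs into independent groups (Usunier et al., 2005; Clémençon et al., 2008; Ralaivola et al., 2010). This device goes back to Hoeffding (1963), and we use it too. Our simplification is in the treatment of the infinite class. We show that the expected supremum of a product of factors $1+t\cdot(\text{centered observation})$ is at most a rank-shatter coefficient. The reason is that, once a ghost sample is introduced and the product is multiplied out, every term but the constant one has mean zero.

Such products are familiar in other roles. They appear in the work of Azuma (1967) on multiplicative systems, and as a gambler's wealth in the confidence intervals of Waudby-Smith and Ramdas (2024) and the PAC-Bayes bounds of Jang et al. (2023). We do not know of an earlier use of them with shatter coefficients.

Section 2 fixes notation and states the theorem of Agarwal et al. Sections 3.1 and 3.2 contain the whole proof. Section 3.3 compares it with earlier proofs, and Section 3.4 discusses the best constant. Section 4 lists some open questions.

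## 2. Ranking Accuracy and Rank-Shatter Coefficients

Let $S$ be a sequence of independent examples from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$, and let $\mathcal D_{+1},\mathcal D_{-1}$ be the class-conditional distributions. Unless stated otherwise, we condition on a fixed label sequence with $m\ge1$ positive and $n\ge1$ negative labels. The positive instances $X_1,\dots,X_m\sim\mathcal D_{+1}$ and the negative instances $X'_1,\dots,X'_n\sim\mathcal D_{-1}$ are then all independent. For $f:\mathcal X\to\mathbb R$, write

$$b_f(x,x')=\mathbf I_{\{f(x)>f(x')\}}+\tfrac12\,\mathbf I_{\{f(x)=f(x')\}}\in[0,1].$$

**Definition 1 (AUC and ranking accuracy)** *The empirical AUC and the expected ranking accuracy of $f$ are*

$$\hat A(f;S)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n b_f(X_i,X'_j),\qquad A(f)=\mathbf E\,b_f(X_1,X'_1).$$

**Definition 2 (Rank-shatter coefficient; Agarwal et al., 2005)** *The rank matrix of $f$ on $x_1,\dots,x_m$ and $x'_1,\dots,x'_n$ is $[b_f(x_i,x'_j)]_{i,j}$. For a class $\mathcal F$ of real-valued functions on $\mathcal X$, the coefficient $r(\mathcal F,m,n)$ is the largest number of distinct rank matrices that members of $\mathcal F$ produce on one choice of these $m+n$ points.*

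The coefficient is nondecreasing in $m$ and in $n$, because distinct rank matrices stay distinct when points are appended. Like Agarwal et al., we take for granted the measurability of suprema over $\mathcal F$ and of the event that $\mathcal F$ realizes a given rank matrix. This is automatic for a countable class of measurable functions.

Our aim is to prove the following.

**Theorem 3 (Agarwal et al., 2005, Theorem 17)** *For every class $\mathcal F$ and every $\epsilon>0$,*

$$\mathbf P\Big\{\sup_{f\in\mathcal F}\big|\hat A(f;S)-A(f)\big|\ge\epsilon\Big\}\le 4\,r(\mathcal F,2m,2n)\,e^{-mn\epsilon^2/(8(m+n))}.$$

## 3. Uniform Convergence Bound for the AUC

We first prove a lemma about independent pairs, and then apply it along the cyclic diagonals of the rank matrix.

### 3.1 Products over Independent Pairs

**Lemma 4** *Let $Z_1,\dots,Z_k$ be independent pairs, each with distribution $\mathcal D_{+1}\times\mathcal D_{-1}$, and let $|t|\le1$. Then*

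$$\mathbf E\sup_{f\in\mathcal F}\prod_{i=1}^k\Big(1+t\big(b_f(Z_i)-A(f)\big)\Big)\le r(\mathcal F,2k,2k).$$

**Proof** Let $(\tilde Z_1,\dots,\tilde Z_k)$ be an independent copy of $(Z_1,\dots,Z_k)$, and let $\tilde{\mathbf E}$ denote expectation over the copy alone. Consider the random set

$$V=\Big\{\big(b_f(Z_i)-b_f(\tilde Z_i)\big)_{i=1}^k \;:\; f\in\mathcal F\Big\}\subseteq[-1,1]^k.$$

The vector contributed by $f$ is determined by its rank matrix on the $2k$ positive and $2k$ negative instances, so $|V|\le r(\mathcal F,2k,2k)$. For every $f$,

$$\prod_{i=1}^k\Big(1+t\big(b_f(Z_i)-A(f)\big)\Big)=\tilde{\mathbf E}\prod_{i=1}^k\Big(1+t\big(b_f(Z_i)-b_f(\tilde Z_i)\big)\Big)\le\tilde{\mathbf E}\sum_{v\in V}\prod_{i=1}^k(1+tv_i).$$

The equality holds by independence, and the inequality because all the summands are nonnegative. The right side does not depend on $f$, and its expectation is

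$$\sum_{I\subseteq\{1,\dots,k\}}t^{|I|}\;\mathbf E\sum_{v\in V}\prod_{i\in I}v_i. \tag{1}$$

If $I$ is nonempty, pick $i\in I$ and exchange $Z_i$ with $\tilde Z_i$. This preserves the joint distribution and reflects $V$ in its $i$-th coordinate. The term indexed by $I$ therefore equals its own negative, and so is zero. Only $I=\emptyset$ remains, and (1) equals $\mathbf E|V|\le r(\mathcal F,2k,2k)$. ■

### 3.2 Uniform Convergence Bound

We prove Theorem 3 in a stronger form.

**Theorem 5** *Let $k=\min(m,n)$. For every class $\mathcal F$ and every $\epsilon>0$,*

$$\mathbf P\Big\{\sup_{f\in\mathcal F}\big|\hat A(f;S)-A(f)\big|\ge\epsilon\Big\}\le 2\,r(\mathcal F,2k,2k)\,e^{-k\epsilon^2/4}.$$

**Proof** We may assume $\epsilon\le1$, since otherwise the event is empty. Let $\ell=\max(m,n)$, and partition the $mn$ index pairs $(i,j)$ into classes $J_1,\dots,J_\ell$ according to the value of $j-i$ modulo $\ell$. Each class consists of $k$ pairs in distinct rows and distinct columns, so the corresponding pairs $(X_i,X'_j)$ are independent. Put $u_{ij}(f)=b_f(X_i,X'_j)-A(f)\in[-1,1]$ and

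$$W=\sum_{t=\pm\epsilon/2}\;\frac1\ell\sum_{s=1}^{\ell}\;\sup_{f\in\mathcal F}\prod_{(i,j)\in J_s}\big(1+t\,u_{ij}(f)\big).$$

All the factors are positive, and $\mathbf E W\le 2\,r(\mathcal F,2k,2k)$ by Lemma 4.

For $|x|\le 1/2$ we have $1+x\ge e^{x-x^2}$. Indeed, $\ln(1+x)-x+x^2$ vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$. Applying the arithmetic-geometric mean inequality and then this estimate, we get, for every $f$ and both values of $t$,

$$W\;\ge\;\prod_{i,j}\big(1+t\,u_{ij}(f)\big)^{1/\ell}\;\ge\;\exp\Big(kt\big(\hat A(f;S)-A(f)\big)-kt^2\Big). \tag{2}$$

Taking the supremum over $f$ and $t=\pm\epsilon/2$ shows that $W\ge e^{k\epsilon^2/4}$ on the event in the theorem. Markov's inequality finishes the proof. ■

Theorem 3 follows at once, since $k\ge mn/(m+n)$ and $r(\mathcal F,2k,2k)\le r(\mathcal F,2m,2n)$.

The confidence intervals of Agarwal et al. (their Corollary 18 and Theorem 19) improve accordingly.

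**Corollary 6** *Let $0<\delta\le1$ and $k=\min(m,n)$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\big|\hat A(f;S)-A(f)\big|<2\sqrt{\frac{\ln r(\mathcal F,2k,2k)+\ln(2/\delta)}{k}}.$$

*The same holds without conditioning on the labels, if $k$ is the observed size of the smaller class and the assertion is regarded as true when $k=0$.*

**Proof** Take $\epsilon$ in Theorem 5 to be the displayed radius. For the second statement, average over the label sequence. ■

### 3.3 Comparison with Earlier Proofs

The original proof is not the shortest that known methods allow. The shortest we know how to assemble from the literature runs as follows.

1. Reduce an exponential moment of the supremum to the case of independent pairs by Hoeffding's averaging. Clémençon et al. (2008) do this for one-sample ranking statistics. For the two-sample form of the averaging, see Pitcan (2017, Section 5).
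2. Insert a ghost sample by Jensen's inequality.
3. Introduce Rademacher signs and condition on the double sample.
4. Sum over the realized patterns, apply the sub-Gaussian bound for a Rademacher sum, and conclude by Markov's inequality.

Portier (2026) gives a recent concise version of steps 2–4 for relative deviations. Table 1 sets this route beside the original proof and ours.

Table 1: What each proof uses. All three also count patterns on a double sample.

| Task | Agarwal et al. | Exponential moments | This paper |
|---|---|---|---|
| Dependent pairs | Bounded differences, checked twice | Average over matchings | Average over matchings |
| Ghost sample | Choice of a deviating function, Chebyshev's inequality, Devroye's variance bound, a case split on $\epsilon$ | Jensen's inequality for the exponential | Mean of a product of independent factors |
| Symmetry | Random swaps, conditionally on the double sample | Random signs, conditionally on the double sample | One exchange |
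| Exponential decay | McDiarmid's inequality | Sub-Gaussian bound and Markov's inequality | $1+x\ge e^{x-x^2}$ and Markov's inequality |

The averaging, the ghost sample and the counting of patterns are thus inherited. What changes is the order of the argument. We pass from an exponential to linear factors *before* introducing the ghost sample, by a deterministic estimate. After that, the ghost sample integrates out exactly, and symmetry evaluates (1) exactly. There are no auxiliary random signs, and no moment or tail bound has to be proved conditionally on the double sample.

The nearest precedent we know for the exact evaluation of (1) concerns sets that contain no sample point. In Portier's treatment of that case (2026, proof of Theorem 1), which refines an argument of Blumer et al. (1989), the average over swaps is computed exactly and is at most one for each pattern. Lemma 4 has this feature with no restriction on the empirical values.

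### 3.4 Comparison with the Large Deviation Bound

We chose the estimate $1+x\ge e^{x-x^2}$ for brevity. The exponential-moment route gives the exponent $k\epsilon^2/2$, against $k\epsilon^2/4$ in Theorem 5. The loss lies in that estimate and not in Lemma 4, as the next result shows.

**Theorem 7** *Let $k=\min(m,n)$. For every class $\mathcal F$ and every $\epsilon>0$,*

$$\mathbf P\Big\{\sup_{f\in\mathcal F}\big|\hat A(f;S)-A(f)\big|\ge\epsilon\Big\}\le 2\,r(\mathcal F,2k,2k)\,e^{-2k\epsilon^2(1-4\epsilon^2)}.$$

The proof changes only the value of $t$ and the last inequality in (2). It is given in Appendix A. For $m=n$, the ratio of this exponent to that of Theorem 3 tends to $32$ as $\epsilon\to0$.

For a single function, Hoeffding (1963, Section 5) proved the bound $2e^{-2k\epsilon^2}$, which implies the large deviation bound of Agarwal et al. (their Theorem 5). Theorem 7 has the same exponent to leading order, uniformly over $\mathcal F$. In classification, Devroye (1982) reached Hoeffding's exponent by evaluating the shatter coefficient at the square of the sample size, and Catoni (2004) improved the classical constants using ghost samples of arbitrary size. Here twice the sample size suffices for the leading constant.

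That constant cannot be increased. Take $m\le n$ and $\mathcal F=\{f\}$, where $f=0$ almost surely under $\mathcal D_{-1}$, and $f=\pm1$ with equal probabilities under $\mathcal D_{+1}$. Then $\hat A(f;S)$ is the mean of $k$ independent fair Bernoulli variables. For fixed $0<\epsilon<1/2$, Stirling's formula shows that the probability of a deviation of at least $\epsilon$ is $e^{-k(h(\epsilon)+o(1))}$ as $k\to\infty$, where

$$h(\epsilon)=\big(\tfrac12+\epsilon\big)\ln(1+2\epsilon)+\big(\tfrac12-\epsilon\big)\ln(1-2\epsilon)=2\epsilon^2+O(\epsilon^4).$$

## 4. Conclusion and Open Questions

The uniform convergence bound for the AUC follows from one cancellation identity, averaged over the cyclic diagonals of the rank matrix. The proof needs no tail bound beyond Markov's inequality, and it improves both the prefactor and the exponent of the original theorem.

Two questions remain. First, for which $\epsilon$ can the factor $1-4\epsilon^2$ be dropped from Theorem 7? Second, the proof of Lemma 4 gives the bound $\mathbf E|V|$, which depends on the distribution and involves only $2k$ entries of each rank matrix. For which natural classes is this substantially smaller than $r(\mathcal F,2k,2k)$?

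## Appendix A. Proof of Theorem 7

We use the following estimate of Hoeffding (1963): for $p\in[0,1]$ and real $\lambda$,

$$\ln(1-p+pe^\lambda)\le p\lambda+\lambda^2/8. \tag{3}$$

It holds because the left side has value $0$ and slope $p$ at $\lambda=0$, and its second derivative is $q(1-q)\le1/4$, where $q=pe^\lambda/(1-p+pe^\lambda)$. The case $p=1/2$ gives $\ln\cosh x\le x^2/2$.

**Proof** [of Theorem 7] Let $\tau=\tanh(4\epsilon)\in(0,1)$, and define $W$ as in the proof of Theorem 5, with $t=\pm\tau$. Lemma 4 again gives $\mathbf EW\le2\,r(\mathcal F,2k,2k)$.

For $p\in[0,1]$, define $\lambda=\lambda(p)>0$ by $e^\lambda=1+\tau/(1-\tau p)$. For every $\beta\in[0,1]$ we have

$$1+\tau(\beta-p)=(1-\tau p)(1-\beta+\beta e^\lambda).$$

Dividing this identity by its instance $\beta=p$ gives

$$1+\tau(\beta-p)=\frac{1-\beta+\beta e^\lambda}{1-p+pe^\lambda}\ge e^{\lambda(\beta-p)-\lambda^2/8}. \tag{4}$$

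Here the numerator is at least $e^{\lambda\beta}$ by convexity, and the denominator is bounded by (3). Moreover,

$$\frac{e^{4\epsilon}}{\cosh4\epsilon}=1+\tau\;\le\; e^\lambda\;\le\;\frac1{1-\tau}=e^{4\epsilon}\cosh4\epsilon.$$

Hence $|\lambda-4\epsilon|\le\ln\cosh4\epsilon\le8\epsilon^2$ for every $p$, and so

$$\lambda\epsilon-\lambda^2/8=2\epsilon^2-(\lambda-4\epsilon)^2/8\ge2\epsilon^2-8\epsilon^4. \tag{5}$$

Fix $f$, and put $\Delta_f=|\hat A(f;S)-A(f)|$. If $\hat A(f;S)\ge A(f)$, take $t=\tau$ in the first inequality of (2), and apply (4) with $p=A(f)$ and $\beta=b_f(X_i,X'_j)$. Otherwise take $t=-\tau$, and apply (4) with $p=1-A(f)$ and $\beta=1-b_f(X_i,X'_j)$. In both cases, using (5),

$$\frac1k\ln W\;\ge\;\lambda\Delta_f-\lambda^2/8\;\ge\;2\epsilon^2-8\epsilon^4+\lambda(\Delta_f-\epsilon).$$

The number $\lambda$ depends on $f$, but always lies in $(0,\,4\epsilon+8\epsilon^2]$. Therefore $\sup_f\Delta_f\ge\epsilon$ implies $W\ge e^{k(2\epsilon^2-8\epsilon^4)}$, and Markov's inequality gives the result. ■
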